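# Identity Testing under Local Differential Privacy with Arbitrary Budgets and Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, when users with arbitrary individual local privacy budgets can test whether their data follow a given distribution on $k$ symbols, at any distance $\alpha$ and failure probability $\beta$. One explicit formula covers private-coin, public-coin and sequentially interactive protocols. Earlier tight bounds for this problem assume a common budget and a constant failure probability. For a common budget $\varepsilon\le1$, our formula gives sample complexity $\Theta\big((k^{3/2}\sqrt{\log(1/\beta)}+k\log(1/\beta))/(\alpha\varepsilon)^2\big)$ with private coins and $\Theta\big(k\log(1/\beta)/(\alpha\varepsilon)^2\big)$ otherwise. For unequal budgets, the known equivalence between public coins and interaction fails: a second round can reduce the required number of strongly private users by a factor of order $\sqrt k$.

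## 1 Introduction

Checking a model against data is often the first step of a statistical analysis. Its basic form is *identity testing*: given samples from an unknown distribution $p$ on $k$ symbols, decide whether $p$ equals a reference $q$ or is $\alpha$-far from it. Under local differential privacy (LDP), each sample belongs to a user who releases only a randomized message.

The problem is well understood when all users share a budget $\varepsilon\le1$ and the tester may fail with probability $1/3$. It then takes $\Theta(k^{3/2}/(\alpha\varepsilon)^2)$ users without shared randomness and $\Theta(k/(\alpha\varepsilon)^2)$ with it [ACF+21, ACT20a]. Sequential interaction brings no further gain [AJM20, BB20, ACL+22].

This leaves two questions. The first is the price of confidence. Without privacy, the optimal dependence on the failure probability is known, and it is better than what repetition gives [DGPP18]. To our knowledge, the locally private counterpart has been open even for a common budget. The second is how to use a population in which some users waive privacy and others insist on it.

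The standard reductions answer neither question.

1. *Repetition wastes pairs of users.* The evidence against the null comes from correlations between messages. Splitting the users into batches and voting discards most pairs.
2. *No total budget summarizes the population.* As we show, the value of a user depends on who else takes part, and this dependence differs between the protocol models.

We answer both questions with matching upper and lower bounds in all three models.

### 1.1 Problem Formulation

A channel $W$ from $[k]$ to a message space is *$\varepsilon$-LDP* if $W(B\mid v)\le e^{\varepsilon}W(B\mid v')$ for all inputs $v,v'$ and events $B$. The value $\varepsilon=\infty$ imposes no constraint.

There are $n$ users, holding independent samples $X_i\sim p$. User $i$ has a known budget $\varepsilon_i\in(0,\infty]$ and sends one message through an $\varepsilon_i$-LDP channel. A protocol is an *$(\alpha,\beta)$-test for $q$* if it accepts with probability at least $1-\beta$ when $p=q$, and rejects with probability at least $1-\beta$ whenever $\mathrm{TV}(p,q)\ge\alpha$.

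**Private-Coin Testing.** The channels are fixed in advance.

**Public-Coin Testing.** The channels may depend on shared randomness.

**Interactive Testing.** The next user to speak, and that user's channel, may depend on shared randomness and on all earlier messages. Each user speaks once.

### 1.2 Our Contributions

Define the *capacity* of user $i$ and two related quantities by
$$r_i=\min\{k,\ (e^{\varepsilon_i}-1)^2e^{-\varepsilon_i}\},\qquad w_i=\min\{1,r_i\},\qquad R=\sum_i r_i .$$
Thus $r_i\asymp\varepsilon_i^2$ for small budgets and $r_i\asymp\min\{k,e^{\varepsilon_i}\}$ for large ones. Number the users so that $r_1\ge\dots\ge r_n$. With $\lambda=\alpha^2/k$, the *exponent* of the population is
$$\mathcal E=\lambda\sum_{j=1}^n r_j\min\{1,\lambda N_j\},\tag{1}$$
where $N_j$ depends on the model:
$$N_j^{\rm priv}=\frac Rk,\qquad N_j^{\rm pub}=\sum_{i\le j}w_i,\qquad N_j^{\rm int}=\sum_{i=1}^n\min\Big\{1,\ r_i,\ \frac{j\,r_i}{r_j}\Big\}.$$
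One can read $N_j$ as the effective number of users against whom the message of user $j$ can be checked.

**Theorem 1** (Summary of Theorems 7–12). *There are universal constants $c,C>0$ such that the following holds in each model, for all $k\ge2$, $\alpha\in(0,1/6]$, $\beta\in(0,1/3]$ and all budgets.*

- *If $\mathcal E\ge C\log(1/\beta)$, there is an $(\alpha,\beta)$-test for every reference $q$.*
- *If there is an $(\alpha,\beta)$-test for the uniform reference, then $\mathcal E\ge c\log(1/\beta)$.*

All our testers run in polynomial time, and the interactive one uses two rounds. Below, $L=\log(1/\beta)$, and conditions for feasibility are stated up to constant factors.

**The Price of Confidence.**

**Corollary 2.** *If all users have capacity $r$, the optimal number of users is*
$$\frac{k}{\alpha^2}\cdot\frac{\sqrt{kL}+L}{r}\quad\text{with private coins},\qquad \frac{k}{\alpha^2}\Big(\sqrt{\frac Lr}+\frac Lr\Big)\quad\text{with public coins or interaction}.$$
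*For arbitrary budgets $\varepsilon_i\le1$, testing is possible if and only if $\sum_i\varepsilon_i^2\gtrsim k(\sqrt{kL}+L)/\alpha^2$ with private coins, and if and only if $\sum_i\varepsilon_i^2\gtrsim kL/\alpha^2$ otherwise.*

Repetition therefore loses a factor $\min\{\sqrt L,\sqrt k\}$ with private coins, but is optimal with public coins and a common small budget. The case $r=k$ recovers the non-private bound of [DGPP18].

**The Value of Interaction.**

**Corollary 3.** *Suppose that $m$ users waive privacy and $n'$ users have budget $\varepsilon\le1$. Without interaction, testing is possible only if one of the two populations, enlarged by a constant factor, could test alone. With interaction there is exactly one further regime:*
$$m\gtrsim L/\alpha^2\qquad\text{and}\qquad n'\varepsilon^2\cdot m\min\{m,k\}\gtrsim k^2L/\alpha^4 .$$

For example, let $\beta=1/3$, let $\alpha=k^{-1/4}$, and let $m$ be a small constant multiple of $k$. Public-coin protocols need $n'\asymp k^{3/2}/\varepsilon^2$, whereas two rounds need only $n'\asymp k/\varepsilon^2$.

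### 1.3 Scores

Formula (1) may be a sum of many terms that are each too small to support a test, so we need to add up weak evidence without loss. Let $u$ be the uniform distribution. A *score* is a function $T$ of the transcript with $\mathbb E_u e^{T}\le1$, that is, the logarithm of an e-value. Its *strength* at $p$ is
$$\operatorname{str}_p(T)=-\log\mathbb E_p e^{-T}.$$

A sum of scores computed from disjoint users and independent coins is a score, and the strengths add. If $\operatorname{str}_p(T)\ge2L$ for every alternative $p$, then rejecting when $T\ge L$ is an $(\alpha,\beta)$-test by Markov's inequality.

### 1.4 Notation

The letters $c$ and $C$ denote small and large positive universal constants, which may change between occurrences. We write $p(g)=\sum_vp_vg(v)$ and identify a set with its indicator. We put
$$f_v=kp_v-1,\qquad D_\tau(p)=\frac1k\sum_v|f_v|\min\{|f_v|,\tau\}.$$
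If $\mathrm{TV}(p,u)\ge\alpha$, the symbols with $|f_v|\ge\alpha$ contribute at least $\alpha$ to $\frac1k\sum_v|f_v|$. Hence
$$D_\tau(p)\ge\alpha^2\qquad\text{for all }\tau\ge\alpha.\tag{2}$$

For a concave nondecreasing $\psi:[0,1]\to[0,1]$, let $\phi_\psi(m,\rho)=\rho\,\psi(\min\{1,m/\rho\})$. This function is nondecreasing in each argument and homogeneous of degree one.

### 1.5 Related Works

Paninski [Pan08] gave the hard instance for uniformity testing, and Goldreich [Gol16] reduced identity to uniformity. Locally private identity testing was studied by Sheffet [She18]. The optimal non-interactive bounds for a common small budget and constant confidence are in [ACF+21, ACT20a]. Canonne and Lyu [CL22] gave a private-coin tester for a common large budget.

We use several ideas from this literature. Random hashing of the domain comes from [ACT20b, ACF+21]. The information matrix of a channel, and choosing the perturbation against fixed channels, come from [ACT20a]. Estimating the deviation with half the users and checking it with the other half appears in [BB20].

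The closest work on interaction is [ACL+22]. It bounds testing power by the information learned about the perturbation, and our interactive lower bound refines that approach. It also separates interaction from public coins for a specially designed family of non-private channels, by querying a set of previously leaked samples. We show that such a gain arises under LDP itself and determine its size.

Canonne and Sun [CS24] studied closeness testing between two populations with different budgets. Beimel et al. [BKN+20] showed for other tasks that a small trusted curator and local users can together do more than either can alone. Weighting debiased reports according to their budgets, as our dense groups do, is the method of [FMMO24] for heterogeneous mean estimation. Its high-probability analysis is due to [AFRS25].

## 2 Private-Coin Testing

### 2.1 Upper Bounds

All our protocols use the optimized unary encoding of [WBLJ17]. A user may act at any capacity $r\le r_i$. Define $b,\gamma\in(0,1/2)$ by
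$$b(1-b)=\frac1{r+4},\qquad\gamma=\frac12-b .$$
Given a label from a finite set, or the blank label $\bot$, the user sends one independent bit $Y_l$ for each non-blank label $l$. This bit has mean $b+\gamma$ for the user's own label and mean $b$ otherwise.

The likelihood ratio is at most $(1-b)/b=e^\varepsilon$, where $(e^\varepsilon-1)^2e^{-\varepsilon}=r$, so the channel is $\varepsilon_i$-LDP. We will use
$$\gamma^2=\frac{r}{4(r+4)},\qquad\gamma\ge\frac{\min\{1,r\}}5,\qquad\frac1{r+4}\le b\le\frac2{r+4},\qquad\frac b{\gamma^2}\le\frac8r.\tag{3}$$

The first stage turns groups of users into random sets that favor symbols of excess mass. There are two kinds of group.

- A *sparse group of type $(m,\rho)$* has $m$ users acting at capacity $\rho$, where $1\le m\le\rho\le k$.
- A *dense group of type $(\rho,\rho)$*, where $\rho\ge1$, has users whose capacities are each at most $\rho$ and sum to $\rho^2$.

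The *density* of a group of type $(m,\rho)$ is $\delta=m/\rho$.

> **Algorithm 1: Random set from a group**
> 1. Each user $j$ sends the unary encoding $(Y_{j,v})_{v\in[k]}$ of $X_j$.
> 2. If the group is sparse, put $v$ in $S$ when some $Y_{j,v}$ equals $1$.
> 3. If it is dense, compute $U_v=\sum_j\frac{r_j}{\gamma_j\rho}(Y_{j,v}-b_j-\gamma_j/k)$. Put each $v$ in $S$ independently with probability $1/(1+e^{-U_v})$.

**Lemma 4.** *For every $p$, every $0\le\Lambda\le c\rho$ and every $0\le\kappa\le ck$,*
$$\mathbb E_p\exp\big(-\Lambda\,(p-u)(S)+\kappa\,u(S)\big)\le\exp\Big(-c\Lambda\frac mkD_{k/\rho}(p)+C\kappa\delta\Big).$$

Call a family of disjoint groups of types $(m_a,\rho_a)$ *graded* if at most one is dense and, along the sparse ones, $m_a$ at least doubles and $\rho_a$ at least halves at each step.

**Lemma 5.** *If $R\ge1$, the users contain a graded family with $\rho_a\le\max\{k,\sqrt R\}$ such that, for every $\psi$ as in Section 1.4,*
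$$\sum_am_a\,\phi_\psi(m_a,\rho_a)\ge c\sum_j\phi_\psi(j,r_j).$$

The second stage uses fresh users to measure the excess mass of all the sets at once. We describe its interactive version here too, for use in Section 4.

> **Algorithm 2: Two-stage score, with step size $t>0$**
> 1. Run Algorithm 1 on a graded family, obtaining sets $S_a$.
> 2. For each second-stage user $i$, let $g_i=t\sum_a\rho_a\nu_{a,i}\mathbf 1_{S_a}$. The weights $\nu_{a,i}$, the user's label, and the label values $c_{i,l}$ are as follows.
>    - *Non-interactive version.* Take $\nu_{a,i}=r_i/k$. The label is $X_i$, and $c_{i,v}=g_i(v)$.
>    - *Interactive version, with parameter $\delta_*>0$.* Take $\nu_{a,i}=\min\{1,\delta_ar_i,\delta_*r_i\}$. Let $\bar g_i$ be $g_i$ with its positive values rounded up to integer powers of two. The labels are these rounded values, and $c_{i,l}=l$. The user's label is $\bar g_i(X_i)$ with probability $g_i(X_i)/\bar g_i(X_i)$, where $0/0=0$, and is $\bot$ otherwise.
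> 3. User $i$ sends the unary encoding of the label. Let $Z_i=\sum_lc_{i,l}(Y_{i,l}-b_i)/\gamma_i$ and $V_i=\sum_lc_{i,l}^2$.
> 4. Output $T=\sum_i\big[Z_i-u(g_i)-8V_i/r_i-30\,u(g_i^2)/w_i\big]$.

In the non-interactive version, only the server needs to know the sets.

**Proposition 6.** *Let $n_a=\sum_i\nu_{a,i}$, and suppose that $t\max\{\rho_a,\ \rho_a^2/k,\ n_a\}\le c$ for every $a$. In both versions, $T$ is a score, and for every $p$,*
$$\operatorname{str}_p(T)\ge\sum_am_a\rho_an_a\Big(\frac{c\,t\,D_{k/\rho_a}(p)}k-Ct^2\Big).$$

Taking $t$ to be a small multiple of $\lambda$ leads to the first upper bound.

**Theorem 7.** *If $\mathcal E^{\rm priv}\ge CL$, there is a private-coin $(\alpha,\beta)$-test for every $q$.*

### 2.2 Lower Bounds

Privacy bounds every diagonal entry of a channel's information matrix. A vector balancing theorem then gives a random perturbation that is weakly visible to all the fixed channels together.

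**Theorem 8.** *A private-coin $(\alpha,\beta)$-test for $u$ requires $\mathcal E^{\rm priv}\ge cL$.*

## 3 Public-Coin Testing

### 3.1 Upper Bounds

A block of users with capacity $K$ hashes the domain to $2K$ symbols and runs Algorithm 2 there. Hashing alone is insufficient at high confidence, because a deviation concentrated on a few symbols may cancel in the hash. Such a deviation has large $D_\tau$, so we add an unhashed score to detect it.

**Theorem 9.** *If $\mathcal E^{\rm pub}\ge CL$, there is a public-coin $(\alpha,\beta)$-test for every $q$.*

### 3.2 Lower Bounds

We compare both hypotheses with an auxiliary experiment. In it, users with small $\lambda N_j$ draw from the alternative and the others draw from the null. The two resulting divergences produce the two branches of the minimum in (1).

**Theorem 10.** *A public-coin $(\alpha,\beta)$-test for $u$ requires $\mathcal E^{\rm pub}\ge cL$.*

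## 4 Interactive Testing

### 4.1 Upper Bounds

Users of rank about $j$ produce a set of density about $\min\{1,j/r_j\}$. When asked about a set of density $\delta$, user $i$ is worth $\min\{1,\delta r_i\}$ non-private answers. Summing over $i$ gives $N_j^{\rm int}$. The rounding in Algorithm 2 lets one message serve all the sets.

**Theorem 11.** *If $\mathcal E^{\rm int}\ge CL$, there is a two-round $(\alpha,\beta)$-test for every $q$.*

### 4.2 Lower Bounds

**Theorem 12.** *An interactive $(\alpha,\beta)$-test for $u$ requires $\mathcal E^{\rm int}\ge cL$.*

*Proof Sketch.* Mutual information alone overstates what a private user can gain from earlier messages. A few raw samples carry considerable information, but it concerns few symbols, and a private channel is nearly blind to those.

To bound the contribution of user $i$, we condition on the raw samples of the $m$ least private users. We measure their effect on the posterior mean in $\ell_1$, and the effect of everyone else by conditional mutual information. We then optimize $m$ separately for each $i$. Appendix D gives the proof. ∎

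## 5 Conclusion

Formula (1) settles locally private identity testing, in the worst case over the reference, for all budgets and confidence levels in the three models. Interaction adds nothing to public coins when budgets are equal or all small, but it can give a polynomial gain when large and small budgets are mixed. We have not treated rates for an individual non-uniform reference, or protocols in which users speak more than once.

## References

- [ACF+21] J. Acharya, C. Canonne, C. Freitag, Z. Sun, H. Tyagi. Inference under information constraints III: Local privacy constraints. *IEEE J. Sel. Areas Inf. Theory*, 2021.
- [ACL+22] J. Acharya, C. Canonne, Y. Liu, Z. Sun, H. Tyagi. Interactive inference under information constraints. *IEEE Trans. Inf. Theory*, 2022.
- [ACT20a] J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory*, 2020.
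- [ACT20b] J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints II: Communication constraints and shared randomness. *IEEE Trans. Inf. Theory*, 2020.
- [AFRS25] M. Aliakbarpour, A. Fallah, S. Roy, R. Stevens. High-probability bounds for heterogeneous local differential privacy. arXiv, 2025.
- [AJM20] K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. *COLT*, 2020.
- [BB20] T. Berrett, C. Butucea. Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms. *NeurIPS*, 2020.
- [BDGL18] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *STOC*, 2018.
- [BKN+20] A. Beimel, A. Korolova, K. Nissim, O. Sheffet, U. Stemmer. The power of synergy in differential privacy: Combining a small curator with local randomizers. *ITC*, 2020.
- [CL22] C. Canonne, H. Lyu. Uniformity testing in the shuffle model: Simpler, better, faster. *SOSA*, 2022.
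- [CS24] C. Canonne, Y. Sun. Private distribution testing with heterogeneous constraints: Your epsilon might not be mine. *ITCS*, 2024.
- [DGPP18] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.
- [FMMO24] A. Fallah, A. Makhdoumi, A. Malekian, A. Ozdaglar. Optimal and differentially private data acquisition: Central and local mechanisms. *Operations Research*, 2024.
- [Gol16] O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. *ECCC*, 2016.
- [JP83] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.
- [Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- [She18] O. Sheffet. Locally private hypothesis testing. *ICML*, 2018.
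- [WBLJ17] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. *USENIX Security*, 2017.

## A Background Results

**Fact A.1** (Negative association [JP83]). A random one-hot vector is negatively associated (NA), as is a uniformly random permutation of a fixed vector. A union of independent NA families is NA. So is a family of nondecreasing functions of disjoint subfamilies of an NA family. If $(B_v)$ is NA and the functions $F_v\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_vF_v(B_v)\le\prod_v\mathbb EF_v(B_v)$.

**Fact A.2** ([Gol16]). For every $q$ on $[k]$ there is a randomized map $[k]\to[6k]$ that sends $q$ to the uniform distribution. It sends every $p$ with $\mathrm{TV}(p,q)\ge\alpha$ to a distribution at distance at least $\alpha/3$ from uniform.

A random vector $\xi$ is *$s^2$-subgaussian* if $\mathbb Ee^{\langle y,\xi\rangle}\le e^{s^2\|y\|_2^2/2}$ for all $y$.

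**Fact A.3** ([BDGL18]). If the columns of a matrix $B$ have Euclidean norm at most $1$, there is a random sign vector $\theta$ such that $B\theta$ is $40$-subgaussian.

**Fact A.4.** Let $\xi$ be $s^2$-subgaussian.

(a) If $M\succeq0$ and $\|M\|\le1/(4s^2)$, then $\mathbb E\exp(\xi^\top M\xi)\le\exp(2s^2\operatorname{tr}M)$.

(b) Let $s=1$ and let $Y$ be any random variable. Let $H=H(Y)\succeq0$ satisfy $\operatorname{tr}H\le r$ and $\|H\|\le2w$. Then
$$\mathbb E\,\xi^\top H\xi\le2r+8w\,I(\xi;Y),\qquad\mathbb E\big\|\mathbb E[\xi\mid Y]\big\|_2^2\le2I(\xi;Y).$$

*Proof.* Write $\exp(\xi^\top M\xi)=\mathbb E_g\exp\langle(2M)^{1/2}g,\xi\rangle$ with $g$ standard Gaussian. This bounds the expectation in (a) by $\det(I-2s^2M)^{-1/2}\le\exp(2s^2\operatorname{tr}M)$.

For (b), apply the inequality $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$ to the posterior and prior of $\xi$. Take $F=\xi^\top H\xi/(8w)$ for the first claim and $F=\langle\mathbb E[\xi\mid Y],\xi\rangle$ for the second, and average over $Y$. ∎

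We also use $e^y\le1+y+y^2$ for $|y|\le1$. For a Bernoulli variable $Y$ of mean $\pi$ it gives
$$\mathbb Ee^{yY}\le\exp(\pi y+\pi y^2)\qquad(|y|\le1).\tag{4}$$

## B Missing Proofs from Section 2

### B.1 Proof of Lemma 4

Fix $v$, and write $B=\mathbf 1[v\in S]$ and $z=\rho f_v/k$. The bits $Y_{j,v}$ are independent over $j$, with means $\mu_j+\gamma_jz/\rho$, where $\mu_j=b_j+\gamma_j/k$. Hence $\Pr[B=1]=h(z)$ for an increasing function $h$. Put $h_0=h(0)$.

**Step 1: properties of $h$.** We show that, for a universal $c_1\in(0,1)$:

- (P1) $h_0\le3\delta$ and $h_0\le1-c_1$. For a dense group, also $h_0\ge c_1$.
- (P2) $|h(z)-h_0|\ge c_1\delta\min\{1,|z|\}$.
- (P3) If $|z|\ge40$, then $\Pr[B\ne\mathbf 1[z>0]]\le e^{-\delta|z|/40}$.

*Sparse groups.* Here $h(z)=1-(1-\mu-\gamma z/\rho)^m$, with $\mu\le3/\rho$, $\gamma\ge1/5$ and $z\ge-1$. Every bit has mean at most $1/2$, and $1-y\ge4^{-y}$ on $[0,1/2]$. Thus $h_0\le3\delta$ and $1-h_0\ge4^{-3}$. Likewise $h'(z)\ge4^{-4}\gamma\delta$ for $|z|\le1$, which gives (P2). Finally, $1-h(z)\le e^{-\gamma\delta z}$ for $z\ge0$, which gives (P3).

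*Dense groups.* Here $\delta=1$. The weights $a_j=r_j/(\gamma_j\rho)=2\sqrt{r_j(r_j+4)}/\rho$ satisfy $a_j\le5$ and $\sum_ja_j\gamma_j=\rho$. So $U=U_v$ has mean $z$. By (3), $\sum_ja_j^2b_j\le8$ and $\gamma_j/k\le1.5\,b_j$. Therefore
$$\operatorname{Var}U\le\sum_ja_j^2\,\mathbb EY_{j,v}\le20+5|z|.$$
Chebyshev's inequality at $z=0$ gives (P1).

Let $F$ be the logistic function, and let $U_{-j}$ be $U$ without its $j$th term. Then
$$h'(z)=\sum_j\frac{\gamma_j}\rho\,\mathbb E\big[F(U_{-j}+a_j(1-\mu_j))-F(U_{-j}-a_j\mu_j)\big].$$
For $|z|\le1$, we have $|U_{-j}|\le11$ with probability at least $3/4$. So $h'(z)\ge c\sum_j\gamma_ja_j/\rho=c$, which gives (P2).

For (P3), use $F(y)\le e^{y/10}$, $1-F(y)=F(-y)$ and (4). The probability in question is at most
$$\exp\big(-|z|/10+(20+5|z|)/100\big)\le e^{-|z|/40}\qquad(|z|\ge40).$$

**Step 2: one symbol.** We claim that, for a small universal $\eta_0>0$,
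$$M:=\mathbb Ee^{-\eta_0z(B-h_0)}\le\exp\big(-c\,\delta|z|\min\{1,|z|\}\big).\tag{5}$$
Put $s=\eta_0|z|$, $s_0=c_1/12$ and $\Delta=|h(z)-h_0|$, and require $\eta_0\le s_0/40$.

Suppose first that $s\le s_0$. Since $\mathbb E(B-h_0)^2\le h_0+\Delta$, we have $M\le1-s\Delta+s^2(3\delta+\Delta)$. Also $s\le s_0\min\{1,|z|\}$, so (P2) gives $3\delta s\le\Delta/4$. Hence $M\le1-s\Delta/4$, and (5) follows from (P2).

Suppose next that $s>s_0$, so that $|z|\ge40$. We may assume $z>0$: otherwise the group is dense, and we replace $B$ by $1-B$. Put $y=\delta z/40$. By (P3) and (P1),
$$M\le e^{sh_0}\big[e^{-y}+(1-e^{-y})e^{-s}\big],\qquad sh_0\le120\,\eta_0\,y .$$
Choose a constant $y_0$ with $e^{-y_0/4}+e^{-c_1s_0/2}\le1$.

- If $y\le y_0$, the bracket equals $1-(1-e^{-y})(1-e^{-s})\le1-c_2y$, where $c_2>0$ depends only on $s_0$ and $y_0$. So $M\le e^{-c_2y/2}$ for small $\eta_0$.
- If $y>y_0$, then for small $\eta_0$ we have $M\le e^{-y/2}+e^{-c_1s}\le\exp(-\min\{y/4,\ c_1s/2\})$.

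This proves (5). By Jensen's inequality, (5) also holds with $\eta_0$ replaced by any $\eta\in[0,\eta_0]$ and the exponent on the right multiplied by $\eta/\eta_0$.

**Step 3: all symbols.** By Fact A.1, the indicators $B_v$ are NA. Since $\sum_vf_v=0$,
$$\Lambda(p-u)(S)=\frac\Lambda\rho\sum_vz_v(B_v-h_0).$$
Split the exponential in the lemma into three factors: the terms with $z_v>0$, the terms with $z_v<0$, and $e^{\kappa u(S)}$. Apply Hölder's inequality with exponents $3,3,3$, and then Fact A.1 to each factor.

Step 2 with $\eta=3\Lambda/\rho$ bounds the first two factors, because
$$\sum_v\delta|z_v|\min\{1,|z_v|\}=\frac{m\rho}kD_{k/\rho}(p).$$
For the third, (4) gives $\mathbb Ee^{3\kappa u(S)}\le\exp(6\kappa\,\mathbb Eu(S))$. Moreover $\mathbb Eu(S)\le3\delta$. This is trivial for a dense group, and for a sparse group it follows from $\mathbb Eu(S)\le m\mu$. ∎

### B.2 Proof of Lemma 5

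Write $\phi=\phi_\psi$. The users with $r_j\ge j$ form an initial segment $[J]$.

For each $s\ge0$ with $2^{s+1}-1\le J$, let $\rho_s$ be $r_{2^{s+1}-1}$ rounded down to a power of two. Users $2^s,\dots,2^{s+1}-1$ form a sparse group of type $(2^s,\rho_s)$. Each of the at most $2^{s+1}$ users $j\in[2^{s+1}-1,\,2^{s+2}-2]$ has $\phi(j,r_j)\le4\phi(2^s,\rho_s)$. Hence
$$\sum_{j\le J}\phi(j,r_j)\le8\sum_s2^s\phi(2^s,\rho_s).$$
Among groups with the same $\rho_s$, keep only the largest. This loses at most a factor of two and makes the family graded.

The users $j>J$ have capacities below $J+1$. Let $R_0$ be their total capacity, so that they contribute $R_0\psi(1)$ to $\sum_j\phi(j,r_j)$.

- If $R_0\ge(J+1)^2$, they form a dense group with $\rho=\sqrt{R_0}$, which contributes the same amount.
- Otherwise $J\ge1$, since $R\ge1$. As $\phi(j,r_j)\ge j\psi(1)$ for $j\le J$, we get $R_0\psi(1)\le8\sum_{j\le J}\phi(j,r_j)$, and these users can be dropped. ∎

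### B.3 Proof of Proposition 6

Condition on the sets. For fixed $i$, the coefficients $\omega_a=t\rho_a\nu_{a,i}$ of the sparse groups have the form $\min\{A\rho_a,A'm_a\}$, with $A,A'\in(0,\infty]$. The family is graded, so any sum of distinct coefficients, including the dense one, is at most five times its largest term. Consequently
$$g_i^2\le25\sum_a\omega_a^2\mathbf 1_{S_a},\qquad\max g_i\le5\max_a\omega_a.\tag{6}$$
In both versions $\nu_{a,i}\le w_i$. By (3) and $t\rho_a\le c$, every label value is therefore at most $\gamma_i$.

Let $G$ be the value of user $i$'s label, with $G=0$ for $\bot$. Then $\mathbb E[G\mid X_i]=g_i(X_i)$ and $G\le2g_i(X_i)$. By (4) and (3),
$$\mathbb E[e^{\pm Z_i}\mid\text{label}]\le\exp\big(\pm G+G^2/\gamma_i+8V_i/r_i\big).$$
Since $G\le\gamma_i\le1/2$, we have $\exp(\pm G+G^2/\gamma_i)\le1\pm G+3G^2/\gamma_i$. Averaging gives
$$\log\mathbb E_pe^{\pm Z_i}\le\pm p(g_i)+8V_i/r_i+30\,p(g_i^2)/w_i .$$

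The plus sign with $p=u$ shows that $T$ is a score. The minus sign gives
$$\log\mathbb E_p[e^{-T}\mid\text{sets}]\le\sum_i\big[-(p-u)(g_i)+16V_i/r_i+30(p+u)(g_i^2)/w_i\big].\tag{7}$$

We bound the last two terms using (6). First,
$$g_i^2/w_i\le Ct^2\sum_a\rho_a^2\nu_{a,i}\mathbf 1_{S_a}.$$
In the non-interactive version $V_i=k\,u(g_i^2)$, so $V_i/r_i\le Ct^2\sum_a\rho_a^2\nu_{a,i}\,u(S_a)$. In the interactive version $V_i\le6\max g_i^2$ and $\nu_{a,i}\le\delta_ar_i$, so $V_i/r_i\le Ct^2\sum_a\rho_a^2\nu_{a,i}\,\delta_a$.

Now write $p+u=(p-u)+2u$. The right side of (7) is at most
$$\sum_a\Big[-\Lambda_a(p-u)(S_a)+\kappa_a\big(u(S_a)+\delta_a\big)\Big],$$
where $\Lambda_a=t\rho_an_a(1-Ct\rho_a)$ and $\kappa_a=Ct^2\rho_a^2n_a$. The assumption on $t$ ensures that $t\rho_an_a/2\le\Lambda_a\le c\rho_a$ and $\kappa_a\le ck$. The sets are independent, so applying Lemma 4 to each completes the proof. ∎

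### B.4 Proof of Theorem 7

We begin with two reductions that apply in all three models.

**Uniform reference.** Each user applies Fact A.2 locally. Let $k'\in[6k,12k)$ be a power of two. The user keeps the result with probability $6k/k'$, and otherwise replaces it by a uniform element of $[k']\setminus[6k]$. The null becomes uniform on $[k']$, and alternatives are $\alpha/6$-far from it. With the capacities unchanged, $\mathcal E$ changes by at most a constant factor. We may thus assume that $q=u$ and that $k$ is a power of two. Note that $\lambda\le1/k\le1/2$.

**Four copies of each user.** Put $r'_j=r_{4j}$. Users $4j-3,\dots,4j$ can all act at capacity $r'_j$, so we have four disjoint copies of the list $r'$. We claim that its exponent is at least $(\mathcal E-9)/256$.

In each model $N_j\ge\sum_{i\le j}r_i/k$. So the users with $j\le3$ or $N_j<6$ have total capacity at most $9k$, and they contribute at most $9$ to $\mathcal E$.

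For any index $l$ and any nondecreasing $F$ with values in $[0,1]$,
$$\sum_{i\le l/4}F(r_i')\ge\frac14\Big(\sum_{i\le l}F(r_i)-3\Big).$$
Take a user with $j\ge4$ and $N_j\ge6$, and put $j'=\lfloor j/4\rfloor$. Then $r'_{j'}\ge r_j$ and $j'\ge j/8$. In the non-interactive models, the display gives $N'_{j'}\ge N_j/8$. In the interactive model,
$$r_j\min\{1,\lambda N_j\}=\phi_\psi(j,r_j),\qquad\text{where }\ \psi(\delta)=\min\Big\{1,\ \lambda\sum_i\min\{1,\delta r_i\}\Big\}.\tag{8}$$
With $\psi'$ defined from $r'$ in the same way, we get
$$\phi_{\psi'}(j',r'_{j'})\ge\phi_{\psi'}(j,r_j)/8\ge\phi_\psi(j,r_j)/64 .$$
Each $j'$ arises at most four times, which proves the claim.

For each upper bound it now suffices to do the following. Given four copies of a list with $R\ge1$, construct a score of strength at least $c\,\mathcal E$ at every alternative.

**The private-coin score.** Apply Lemma 5 with $\psi\equiv1$ to one copy, so that $cR\le\sum_am_a\rho_a\le R$. Use another copy as the second stage, so that $n_a=R/k$. For $t\le c\min\{1/k,\,k/R\}$, Proposition 6 gives
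$$\operatorname{str}_p(T)\ge\frac{R^2}k\Big(\frac{c\,t\,D_\tau(p)}k-Ct^2\Big),\qquad\tau=\min\{1,k/\sqrt R\}.\tag{9}$$

If $R\le k/\lambda$, then $\tau\ge\alpha$. Take $t=\eta\lambda$ for a small constant $\eta$. By (2), the strength is at least $c\lambda^2R^2/k$.

If $R>k/\lambda$, greedily form at least $\lambda R/(2k)$ disjoint batches, each of total capacity in $[k/(2\lambda),\,k/\lambda]$. Each batch has strength at least $ck$, so the total is at least $c\lambda R$. ∎

### B.5 Proof of Theorem 8

The following setup serves all three lower bounds.

**The hard instance.** Let $d=\lfloor k/2\rfloor$. For $\theta\in[-1,1]^d$, let $p_\theta$ give masses $(1\pm3\alpha\theta_l)/k$ to the symbols $2l-1$ and $2l$, and mass $1/k$ to any leftover symbol. Then $p_\theta\ge u/2$, and $\mathrm{TV}(p_\theta,u)\ge\alpha$ for every sign vector $\theta$.

For a channel $W$ of user $i$, let $\ell_v$ be the density of $W(\cdot\mid v)$ with respect to $Wu$. Define
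$$H_i=\frac1k\,\mathbb E_{Wu}[\zeta\zeta^\top],\qquad\zeta_l=\ell_{2l-1}-\ell_{2l}.$$
The density of $Wp_\theta$ is $1+3\alpha\langle\theta,\zeta\rangle/k\ge1/2$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}(Wp_\theta\,\|\,Wp_{\theta'})\le18\lambda\,(\theta-\theta')^\top H_i(\theta-\theta').\tag{10}$$
Moreover,
$$(H_i)_{ll}\le2r_i/k,\qquad\operatorname{tr}H_i\le r_i,\qquad\|H_i\|\le2w_i.\tag{11}$$

To see this, note that privacy and $\sum_v\ell_v=k$ give both $|\zeta_l|\le\min\{k,e^{\varepsilon_i}-1\}$ and $|\zeta_l|\le(1-e^{-\varepsilon_i})(\ell_{2l-1}+\ell_{2l})$. Multiplying these and using $\mathbb E\ell_v=1$ proves the first two bounds. By Cauchy–Schwarz, $\langle y,\zeta\rangle^2\le k\sum_ly_l^2(\ell_{2l-1}+\ell_{2l})$. Hence $\|H_i\|\le2$, which together with the trace bound proves the third.

**Change of measure.** Let $P_u$ and $P_\theta$ be the laws of the transcript, including any public coins, under $u$ and $p_\theta$. Take any random sign vector $\theta$ and any transcript laws $Q_\theta$, and put $Q=\mathbb EQ_\theta$. Under $Q$, the test either rejects or accepts with probability at least $1/2$. In both cases, data processing gives
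$$\mathrm{KL}(Q\|P_u)+\mathbb E\,\mathrm{KL}(Q_\theta\|P_\theta)\ge\frac12\log\frac1{4\beta(1-\beta)}\ge cL.\tag{12}$$

**Private coins.** Taking $\theta$ uniform and $Q_\theta=P_u$ gives $18\lambda R\ge cL$, by (10)–(12). This proves the theorem unless $\lambda R/k$ is below a small constant, which we now assume.

Let $B=(\sum_iH_i)^{1/2}$. By (11), its columns have squared norm at most $2R/k$. Fact A.3 gives a random sign vector $\theta$ such that $B\theta$ is $s^2$-subgaussian, with $s^2=80R/k$. Take $Q_\theta=P_\theta$, and let $\theta'$ be an independent copy of $\theta$. Then
$$1+\chi^2(Q\|P_u)=\mathbb E\prod_i(1+9\lambda\,\theta^\top H_i\theta')\le\mathbb Ee^{9\lambda\langle B\theta,B\theta'\rangle}\le\mathbb Ee^{81\lambda^2s^2\|B\theta\|_2^2/2}\le e^{81\lambda^2s^4d}.$$
The last step is Fact A.4(a), which applies because $\lambda s^2$ is small. Thus $\mathrm{KL}(Q\|P_u)\le C\lambda^2R^2/k$, and (12) completes the proof. ∎

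## C Missing Proofs from Section 3

### C.1 Proof of Theorem 9

**Lemma C.1.** *Let $K\in[1,k]$ be a power of two. Suppose we have four copies of a list of users whose capacities are at most $K$ and sum to $MK$, where $M\ge1$. Then there is a public-coin score of strength at least $c\lambda MK\min\{1,\lambda M\}$ at every alternative.*

*Proof.* By forming batches as in B.4, we may assume $M\le1/\lambda$. Put $E_0=\lambda^2M^2K$ and $\vartheta=\alpha\sqrt{k/K}$. Let $\eta$ be a small constant, to be fixed last.

Call an alternative *spread* if the symbols with $|f_v|\le\vartheta$ contribute at least $\alpha$ to $\frac1k\sum_v|f_v|$. Otherwise the symbols with $|f_v|>\vartheta$ contribute at least $\alpha$. If $\vartheta\ge1$, every alternative is spread, because the negative deviations lie in $[-1,0)$ and contribute $\mathrm{TV}(p,u)$.

*The unhashed score.* If $\vartheta\ge1$, set $T_1=0$. Otherwise apply (9) to two copies, with $t=\eta\lambda\sqrt{k/K}$. The inequalities $\vartheta<1$ and $\lambda M\le1$ imply $t\le\eta\min\{1/k,\,k/(MK)\}$ and $\tau\ge\vartheta$. An alternative that is not spread therefore has $D_\tau(p)\ge\alpha\vartheta$. In either case,
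$$\operatorname{str}_p(T_1)\ge E_0\big(c\eta\,\mathbf 1[p\text{ is not spread}]-C\eta^2\big).\tag{13}$$

*The hashed score.* Using public coins, draw a uniform partition of $[k]$ into $K$ equal cells and independent uniform signs $\sigma_v$. Each user in the other two copies draws a fresh uniform $X'\in[k]$. The user then replaces the sample $X$ by $(\mathrm{cell}(X),\sigma_X)$ or by $(\mathrm{cell}(X'),-\sigma_{X'})$, each with probability $1/2$.

The resulting distribution $\tilde p$ on $2K$ symbols has relative deviations from uniform
$$\tilde f_{y,\pm}=\frac Kk\sum_{v\in y:\ \sigma_v=\pm}f_v .$$
In particular, it is uniform under the null.

Put $e_v=\min\{1,f_v^2/\vartheta^2\}$ and $e(y)=\sum_{v\in y}e_v$. Let $\xi_y$ indicate the event
$$\Big(\sum_{v\in y}\sigma_vf_v\Big)^2\ge\frac12\sum_{v\in y}f_v^2 .$$
Given the partition, these events are independent, and each has probability at least $1/12$ by the Paley–Zygmund inequality. When $\xi_y=1$, we have $\max_\pm\tilde f_{y,\pm}^2\ge\lambda K\,e(y)/8$.

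Let $T_2$ be the score (9) on this domain, with $t=\eta\lambda$. This step size is admissible because $\lambda\le\min\{1/K,1/M\}$. The same inequality gives $\tau^2\ge\lambda K$, so
$$D_\tau(\tilde p)\ge\frac\lambda{16}\sum_y\xi_y\min\{1,e(y)\}.$$
With $\mu=c\eta\lambda^2M^2\le1$, we obtain
$$\mathbb E_p[e^{-T_2}\mid\text{coins}]\le\exp\Big(-\mu\sum_y\xi_y\min\{1,e(y)\}+C\eta^2E_0\Big).$$

Averaging over the signs bounds the factor of cell $y$ by $1-\mu\min\{1,e(y)\}/24$. The variables $e(y)$ are NA, so Fact A.1 yields
$$\operatorname{str}_p(T_2)\ge\frac{\mu K}{24}\,\mathbb E\min\{1,e(y)\}-C\eta^2E_0 .$$

Let $\bar e=\mathbb Ee(y)=\sum_ve_v/K$. Sampling without replacement gives $\mathbb Ee(y)^2\le\bar e+\bar e^2$. By Cauchy–Schwarz,
$$\bar e^2\le\mathbb E\min\{1,e(y)\}\cdot\mathbb E[e(y)+e(y)^2],$$
so $\mathbb E\min\{1,e(y)\}\ge\bar e/(2+\bar e)$. If $p$ is spread, then $\sum_{|f_v|\le\vartheta}f_v^2\ge k\alpha^2=K\vartheta^2$, and so $\bar e\ge1$. Hence
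$$\operatorname{str}_p(T_2)\ge E_0\big(c\eta\,\mathbf 1[p\text{ is spread}]-C\eta^2\big).$$
Adding (13) and taking $\eta$ small proves the lemma. ∎

To prove the theorem, let $[J]$ be the users with $r_j\ge1$. They have $N_j^{\rm pub}=j$. For each $s\ge0$ with $2^{s+1}-1\le J$, let $K_s$ be $r_{2^{s+1}-1}$ rounded down to a power of two. Apply Lemma C.1 to users $2^s,\dots,2^{s+1}-1$ acting at capacity $K_s$. The resulting strength is at least a constant times the contribution to (1) of the users in $[2^{s+1}-1,\,2^{s+2}-2]\cap[J]$. These intervals cover $[J]$.

The other users have some total capacity $R_1$, and contribute at most $\lambda R_1\min\{1,\lambda(J+R_1)\}$. If $R_1\le J$, this is at most a constant times the contribution of $[J]$. Otherwise $R_1\ge1$, since $R\ge1$, and Lemma C.1 with $K=1$ recovers a constant fraction of it. Adding all the scores gives strength $c\,\mathcal E^{\rm pub}$. ∎

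### C.2 Proof of Theorem 10

Let $A=\{j:\lambda N_j^{\rm pub}\le1\}$, and let $\theta$ be a uniform sign vector. Let $Q_\theta$ be the transcript law when users in $A$ draw from $p_\theta$ and the others draw from $u$. The channels are independent of $\theta$, so (10) and (11) give
$$\mathbb E\,\mathrm{KL}(Q_\theta\|P_\theta)\le18\lambda\sum_{j\notin A}r_j .$$

Reveal the coins, and then the messages in the order $n,n-1,\dots,1$. Let $\hat\theta_i$ be the posterior mean of $\theta$ just before user $i$. The information about $\theta$ revealed by then is at most $18\lambda\sum_{j\in A,\,j>i}r_j$. For $i\in A$, the next message has conditional law $Wp_{\hat\theta_i}$. For $i\notin A$, it has the same conditional law as under the null.

The chain rule, (10), (11) and Fact A.4(b) now give
$$\mathrm{KL}(Q\|P_u)\le36\lambda\sum_{i\in A}w_i\,\mathbb E\|\hat\theta_i\|_2^2\le C\lambda^2\sum_{j\in A}r_j\sum_{i<j}w_i .$$
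The two divergences sum to at most $C\mathcal E^{\rm pub}$. Apply (12). ∎

## D Missing Proofs from Section 4

### D.1 Proof of Theorem 11

If $R>k/\lambda$, the private-coin score already has strength $c\lambda R\ge c\,\mathcal E^{\rm int}$. So assume $R\le k/\lambda$.

Let $N(\delta)=\sum_i\min\{1,\delta r_i\}$. By continuity, there is $\delta_*\in(0,1]$ with $N(\delta_*)=\min\{N(1),1/\lambda\}$. Apply Lemma 5 to one copy of the users, and run the interactive version of Algorithm 2 on another. With $\psi$ as in (8), we have $\lambda n_a=\psi(\delta_a)\le1$.

Since $\rho_a\le\max\{k,\sqrt R\}\le k/\alpha$, we have $\lambda\rho_a\le1$, $\lambda\rho_a^2/k\le1$ and $k/\rho_a\ge\alpha$. Thus Proposition 6 applies with $t=\eta\lambda$ for a small constant $\eta$. Together with (2) and Lemma 5, it gives
$$\operatorname{str}_p(T)\ge c\lambda\sum_am_a\rho_a\psi(\delta_a)\ge c\lambda\sum_j\phi_\psi(j,r_j)=c\,\mathcal E^{\rm int}.\qquad∎$$

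### D.2 Proof of Theorem 12

Write $N_j=N_j^{\rm int}$. This sequence is nondecreasing, and $N_j\ge\sum_{i\le j}w_i$. Hence $A=\{j:\lambda N_j\le1/288\}$ is an initial segment, and
$$\lambda\sum_{j\in A}w_j\le1/288 .$$

Let $\theta$ be a uniform sign vector, and define $Q_\theta$ from $A$ as in C.2. All expectations below refer to this experiment. Let $Y$ be the full transcript. The matrix $H_i$ is now a function of the part of $Y$ that precedes the message of user $i$.

**Conditioning on raw samples.** Fix $0\le m\le|A|$, and let $\bar\theta=\mathbb E[\theta\mid X_{1:m}]$. Given $X_{1:m}$, the coordinates of $\theta$ are independent, so $\theta-\bar\theta$ is conditionally $1$-subgaussian.

If $m_l$ of these samples fall in pair $l$, then
$$|\bar\theta_l|\le\tanh\big(m_l\operatorname{artanh}(3\alpha)\big)\le3\alpha m_l .$$
Thus $\|\bar\theta\|_1\le3\alpha m$. The diagonal bound in (11) also bounds every entry of $H_i$, so
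$$y^\top H_iy\le18\lambda r_im^2\qquad\text{whenever }\|y\|_1\le3\alpha m.\tag{14}$$

**The remaining information.** Let $I_m=I(\theta;Y\mid X_{1:m})$, which is finite. Applying Fact A.4(b) conditionally gives, for every $i$,
$$\mathbb E\,(\theta-\bar\theta)^\top H_i(\theta-\bar\theta)\le2r_i+8w_iI_m.\tag{15}$$

Expand $I_m$ by the chain rule. Given $X_{1:m}$ and the past, a message from a user in $[m]$ or outside $A$ is independent of $\theta$. For any other user, compare the law $Wp_\theta$ of the message with $Wp_{\bar\theta}$. Each user speaks once, so we may collect the terms by user even when the order is adaptive. By (10) and (15),
$$I_m\le18\lambda\sum_{j\in A,\,j>m}(2r_j+8w_jI_m)\le36\lambda\sum_{j\in A,\,j>m}r_j+\frac{I_m}2 .$$
Therefore
$$I_m\le72\lambda\sum_{j\in A,\,j>m}r_j.\tag{16}$$

**One user's contribution.** Let $\hat\theta_i$ be the mean of $\theta$ given the transcript before user $i$ speaks. Write it as the sum of the conditional means of $\bar\theta$ and $\theta-\bar\theta$. The first has $\ell_1$ norm at most $3\alpha m$. By Jensen's inequality and Fact A.4(b), the second has expected squared Euclidean norm at most $2I_m$.

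Combining this with (11) and (14)–(16), and optimizing $m$ for each $i$, we obtain
$$\mathbb E\,\hat\theta_i^\top H_i\hat\theta_i\le C\lambda B_i,\qquad\mathbb E\,\theta^\top H_i\theta\le C(r_i+\lambda B_i),$$
where
$$B_i=\min_{0\le m\le|A|}\Big(r_im^2+w_i\sum_{j\in A,\,j>m}r_j\Big).$$
The indices $j\in A$ with $jr_i\le w_ir_j$ form an initial segment. Taking $m$ to be its length gives $B_i\le2\sum_{j\in A}\min\{jr_i,w_ir_j\}$. Summing over $i$ yields
$$\sum_iB_i\le2\sum_{j\in A}r_jN_j .$$

**Both divergences.** By the chain rule and (10),
$$\begin{aligned}\mathrm{KL}(Q\|P_u)+\mathbb E\,\mathrm{KL}(Q_\theta\|P_\theta)&\le18\lambda\sum_{i\in A}\mathbb E\,\hat\theta_i^\top H_i\hat\theta_i+18\lambda\sum_{i\notin A}\mathbb E\,\theta^\top H_i\theta\\&\le C\lambda^2\sum_{j\in A}r_jN_j+C\lambda\sum_{j\notin A}r_j\ \le\ C\,\mathcal E^{\rm int}.\end{aligned}$$
The theorem follows from (12). ∎

## E Missing Proofs from Section 1

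**Proof of Corollary 2.** We always have $\mathcal E^{\rm priv}=\min\{\lambda R,\ \lambda^2R^2/k\}$. For a common capacity $r$, put $w=\min\{1,r\}$. Then $N_j^{\rm pub}=jw$ and $N_j^{\rm int}=nw$, so both exponents are of order $\lambda nr\min\{1,\lambda nw\}$.

If all budgets are at most $1$, then $w_i\asymp r_i\asymp\varepsilon_i^2$, and both exponents are of order $\lambda R\min\{1,\lambda R\}$. In each case, solve $\mathcal E\gtrsim L$ and use $L\ge1$. ∎

**Proof of Corollary 3.** Put $V=n'\varepsilon^2$. With private coins the claim follows from $R\asymp mk+V$. With public coins,
$$\mathcal E^{\rm pub}\asymp\alpha^2m\min\{1,\lambda m\}+\lambda V\min\{1,\lambda(m+V)\}.$$
If $V\le m$, the first term dominates. Otherwise the second is of order $\lambda V\min\{1,\lambda V\}$. So the exponent is comparable to the sum of the exponents of the two populations.

With interaction, $N_j\asymp m+V\min\{1,j/k\}$ for $j\le m$, and $N_j\asymp m+V$ for $j>m$. Hence
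$$\mathcal E^{\rm int}\asymp\mathcal E^{\rm pub}+\alpha^2m\min\big\{1,\ \lambda V\min\{1,m/k\}\big\}.$$
The last term is at least of order $L$ exactly in the stated regime. ∎
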